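# Which feature maps can a ReLU network implement with one extra dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the smooth embeddings of an $n$-dimensional convex body into $\mathbb R^{n+1}$ that are uniform limits of ReLU networks of width $n+1$. They are exactly those for which no piece of the image has its boundary in the interior of its own convex hull.

## 1. Introduction

The hidden layers of a neural network are often interpreted as building a feature map, which bends the input space inside a larger space. To understand an architecture in these terms, one needs to know which shapes it can produce. Universal approximation theorems settle this when the hidden layers have enough room. Much less is known when the network must work inside the feature space itself.

Building on [CE23, CE24], Ewald [Ewa25] describes a ReLU network with $n$ inputs and width $n+1$ as an inclusion followed by truncation maps,
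$$\mathbb R^n\hookrightarrow\mathbb R^{n+1}\xrightarrow{\ \tau_1\ }\mathbb R^{n+1}\xrightarrow{\ \tau_2\ }\cdots\longrightarrow\mathbb R^{n+1}.$$
Each $\tau_j$ is a projection onto a polyhedral cone. One of them suffices to bend the input into a piecewise linear analogue of the paraboloid $(x,\|x\|^2)$.

We ask which feature maps can be obtained from arbitrarily many. Let $K\subset\mathbb R^n$ be a convex body and $F:K\to\mathbb R^{n+1}$ a smooth embedding. Call $F$ *implementable* if it is a uniform limit of ReLU networks of width at most $n+1$. Say that $F$ *hides a rim* if some nonempty open subset $U$ of $\mathbb R^n$, contained in $K$, satisfies
$$F(\partial U)\subset\operatorname{int}\operatorname{conv}F(\overline U).\tag{1.1}$$
We prove two results.

- Truncation maps can approximate all small deformations of a hypersurface on which a convex function has no interior local maximum, under the genericity and boundary conditions of Section 2.
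- A smooth embedding is implementable if and only if it hides no rim (Section 3, Theorem 3.6).

The criterion depends only on the image of $F$. It admits every embedded minimal disc, and every embedding that retains one input coordinate. It excludes a dented sphere with a small hole at the bottom of the dent. For $n=1$, it says that every subarc must have an endpoint on the boundary of its convex hull.

### Related work

The construction of Hanin and Sellke [HS17] shows that graphs $(x,f(x))$ are implementable. Hwang [Hwa23] proves that diffeomorphisms of $\mathbb R^m$ can be approximated on compact sets by leaky ReLU networks of width $m$, and by ReLU networks of width $m+1$. Hence every embedding considered here can be approximated at leaky ReLU width $n+1$ and at ReLU width $n+2$. Our theorem decides, for each embedding, whether ReLU needs the additional neuron.

The closest negative result is due to Park, Yun, Lee and Shin [PYLS21], who exhibit a plane curve that is not implementable. Proposition 3.1 is in the spirit of their argument, and uses a straight-line homotopy as in [RL26]. Other width obstructions concern bounded level sets [Joh18] or self-intersections [KMP24], and apply to leaky ReLU as well. The description of ReLU layers by cones was also found in [VLL23].

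We borrow several techniques. Lemma 2.1 resembles Moreau's catching-up scheme [Mor77]. Fragmentation of diffeomorphisms is classical, and was used for invertible networks in [TIT+20]. Lemma 3.4 adapts the construction of subharmonic functions along paths, as in [Dem90]. We use elementary Morse theory as in [Mil65].

## 2. Setting and technical tools

Throughout, $n\ge1$, $m=n+1$, and $K\subset\mathbb R^n$ is compact and convex with $0\in\operatorname{int}K$. Smooth maps on $K$ are defined on a neighborhood of $K$. Our networks are the maps
$$N=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1:\mathbb R^n\to\mathbb R^m,$$
where the $A_j$ are affine, $\sigma(t)=\max(t,0)$ acts on each component, and the hidden widths are at most $m$. The truncation maps are
$$\tau_{W,b}(x)=W^{-1}\big(\sigma(Wx+b)-b\big),\qquad W\in GL(m),\ b\in\mathbb R^m.$$

After padding and an arbitrarily small perturbation, all hidden widths equal $m$ and $A_2,\dots,A_L$ are invertible. With $B_j=A_L\circ\cdots\circ A_{j+1}$,
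$$N=(B_{L-1}\sigma B_{L-1}^{-1})\circ\cdots\circ(B_1\sigma B_1^{-1})\circ(B_1A_1).\tag{2.1}$$
This is an affine map followed by truncation maps. Conversely, every such composition is a network.

A *half-space projection* is a map
$$\pi(x)=x+\sigma(\ell(x))\,v,\qquad \ell\text{ affine},\quad d\ell(v)=-1.\tag{2.2}$$
A truncation map is a composition of $m$ of these. On a compact set, each $\pi$ is itself a truncation map: complete $-\ell$ to affine coordinates using functions that are constant along $v$ and positive on the set.

A map is *attainable* on a compact set $Z\subset\mathbb R^m$ if it is a uniform limit on $Z$ of finite compositions of truncation maps. If $G$ is attainable on $Z$ and $G'$ on $G(Z)$, then $G'\circ G$ is attainable on $Z$. To see this, approximate $G'$ first and use that the approximant is Lipschitz.

A *height* is a smooth function $\phi:\mathbb R^m\to\mathbb R$ that has positive definite Hessian and tends to infinity. We denote its minimizer by $o$. The rays from $o$ give polar coordinates
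$$(u,z)\in\mathbb S^n\times(\min\phi,\infty),\qquad z=\phi.$$

### 2.1. Sliding along flows

**Lemma 2.1.** *Let $\psi$ be a height with $\min\psi<0$, and let $Z$ be compact. Let $V$ be a smooth vector field with $V\psi<0$, defined on an open set containing $Z\cap\{\psi\ge0\}$. Suppose its flow carries each point of $Z\cap\{\psi\ge0\}$ to $\{\psi=0\}$. Then the map that moves these points to $\{\psi=0\}$ along the flow, and fixes the other points of $Z$, is attainable.*

*Proof.* The relevant trajectories form a compact set. By a partition of unity and a rescaling, we may therefore assume that $V\psi=-1$ on a shell $\{-h_0\le\psi\le b\}$, where $b>\max(0,\max_Z\psi)$.

Let $h<h_0$ be small, with $b/h$ an integer, and let $0\le s\le b-h$. For $q$ with $\psi(q)=s-h$, set
$$\pi_q(x)=x+\sigma\big(\nabla\psi(q)\cdot(x-q)\big)V(q).$$
Since the Hessian is positive definite, the cap
$$\{x:\psi(x)\le s+h,\ \nabla\psi(q)\cdot(x-q)\ge0\}$$
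has diameter $O(\sqrt h)$. On it, $V(q)=V(x)+O(\sqrt h)$, so $\psi$ decreases along $V(q)$ at rate $1+O(\sqrt h)$. Thus $\pi_q$ moves points of the cap along segments within the cap.

Every $x$ with $s\le\psi(x)\le s+h$ is moved by some $\pi_q$: take $q$ to be the nearest point of $\{\psi\le s-h\}$. Finitely many $q$ suffice. The composition of these $\pi_q$ strictly decreases $\psi$ at every such $x$, hence by a uniform amount. Some power of it maps $\{\psi\le s+h\}$ into $\{\psi\le s\}$.

Apply this for $s=b-h,\dots,0$. A point $x$ with $\psi(x)\ge0$ follows a polygonal path with velocity $V+O(\sqrt h)$ and stops in $\{-h\le\psi\le0\}$. Its travel time is $\psi(x)+O(\sqrt h)$. By Gronwall's inequality, it ends within $O(\sqrt h)$ of its target. Other points move by $O(h)$. ∎

### 2.2. Free points

Call $p\in\mathbb R^m$ *free* for a compact set $Z$ if there are a neighborhood $O$ of $p$ and a $\delta>0$ with the following property. Whenever $g,h$ are smooth diffeomorphisms of $\mathbb R^m$ within $C^1$ distance $\delta$ of the identity, and $h$ is supported in $O$, the map $h$ is attainable on $g(Z)$. Points outside $Z$ are always free.

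**Lemma 2.2.** *Let $G_s$, $0\le s\le1$, be the flow of a smooth, compactly supported, time-dependent vector field $V$. Suppose $q$ is free for $G_s(Z)$ whenever $(s,q)\in\operatorname{supp}V$. Then $G_1$ is attainable on $Z$. Moreover, if $G_1(p)$ is free for $G_1(Z)$, then $p$ is free for $Z$.*

*Proof.* Fix $s_0$. Cover the slice of $\operatorname{supp}V$ at $s_0$ by finitely many neighborhoods $O_i$ from the definition. Take a subordinate partition of unity $(\theta_i)$ near this slice.

For $s,s'$ near $s_0$, write $G_{s'}G_s^{-1}=\mathrm{id}+w$ and put
$$k_0=\mathrm{id},\qquad k_i=\mathrm{id}+(\theta_1+\dots+\theta_i)w.$$
Each $k_ik_{i-1}^{-1}$ is $C^1$-close to the identity and supported in $O_i$. If $g$ is close to the identity, then $k_{i-1}G_sg(Z)$ is a small perturbation of $G_{s_0}(Z)$. Hence $G_{s'}G_s^{-1}$ is attainable on $G_sg(Z)$.

By compactness of $[0,1]$, for all $g$ sufficiently close to the identity, $G_1$ is attainable on $g(Z)$ and $G_1^{-1}$ is attainable on $G_1g(Z)$. The last assertion follows from
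$$h=G_1^{-1}\circ(G_1hG_1^{-1})\circ G_1,$$
where the factors act successively on $g(Z)$, $G_1g(Z)$ and $G_1hg(Z)$. ∎

### 2.3. Hypersurfaces without maxima

Let $\phi$ be a height and $S\subset\{\min\phi<\phi\le T\}$ a compact smooth hypersurface. We call $(S,\phi)$ *vented* if:

- $\partial S=S\cap\{\phi=T\}$, and $T$ is a regular value of $\phi|_S$;
- $\phi|_S$ is Morse, with distinct critical values and no interior local maximum.

We will show that all points of $S$ are free. The part above the last critical value can be flattened and then rebuilt as a fine zigzag.

**Lemma 2.3.** *If $(S,\phi)$ is vented, $p\in S$, and $[\phi(p),T]$ contains no critical value, then $p$ is free for $S$.*

*Proof.* Choose $a$ and $\gamma>0$ with $\min\phi<a-2\gamma$ and $a+\gamma<\phi(p)$, such that $[a-2\gamma,T]$ contains no critical value. The slice $Y=S\cap\{\phi=a\}$ is a closed hypersurface of a sphere, so it is two-sided. Flow a tubular neighborhood of it along a field tangent to $S$. This gives coordinates
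$$(w,y,z)\in Y\times(-1,1)\times(a-2\gamma,T+\gamma),\qquad z=\phi,$$
in which $S\cap\{\phi>a-2\gamma\}=\{y=0,\ z\le T\}$.

Let $O\subset\{z>a+\gamma\}$ be a small ball about $p$. Take $g,h$ as in the definition, and put $Z=g(S)$. For small $\delta$, both
$$(w\circ g^{-1},\,y\circ g^{-1},\,\phi)\qquad\text{and}\qquad(w\circ(hg)^{-1},\,y\circ(hg)^{-1},\,\phi)$$
are charts onto slightly smaller products. They agree where $z\le a+\gamma$. The map $h$ sends $(w,0,z)$ in the first chart to $(w,0,\zeta_w(z))$ in the second. Here $\zeta_w$ extends by the identity to an increasing diffeomorphism of $\mathbb R$, and it fixes all $z\le a+\gamma$.

Cut $y$ off near the edge of each chart. It becomes a smooth function on $\mathbb R^m$ vanishing on $Z\cap\{\phi\le a\}$. Fix $\theta>0$ so small that $\phi\pm\theta y$ are heights for both charts. All the following moves fix $Z\cap\{\phi\le a\}$.

*Folds.* Let $r>0$ be small. For $k\ge1$, define $y_k(s)=\operatorname{dist}(s,2r\mathbb Z)$ on $[0,kr]$, and continue its last linear piece to $[kr,(k+1)r]$. In the second chart, put
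$$\Gamma_k(w,s)=(w,\,y_k(s),\,a+\theta s).$$
Apply Lemma 2.1 with
$$\begin{aligned}
\psi&=z-a-\theta(k+1)r+\theta y,& V&=\theta\partial_z-3\partial_y&&(k\text{ odd}),\\
\psi&=z-a-\theta kr-\theta y,& V&=\theta\partial_z+3\partial_y&&(k\text{ even}).
\end{aligned}$$
Here $V\psi=-2\theta$. At $\Gamma_k(w,s)$ we have $\psi\le0$ for $s\le kr$, and $\psi=2\theta(s-kr)$ for $s\ge kr$. The resulting move is therefore
$$\Gamma_k(w,s)\mapsto\Gamma_{k+1}\big(w,\,s+\sigma(s-kr)\big).$$
The first $J$ folds send $\Gamma_1(w,s)$ to $\Gamma_{J+1}(w,\Lambda(s))$, where $\Lambda:[0,2r]\to[0,(J+2)r]$ is an increasing homeomorphism. Choose $J$ with $a+\theta(J+2)r>T+\gamma$.

*Flattening.* Approximate $\Lambda$ within $r$ by a smooth $\tilde\Lambda$ with positive derivative and the same endpoint values. Set
$$c(w,s)=\zeta_w^{-1}\big(a+\theta\tilde\Lambda(s)\big).$$
In the first chart, apply Lemma 2.1 with
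$$\psi=z-a-\theta y,\qquad V=\partial_y+\big(\theta-\partial_yc(w,y)\big)\partial_z.$$
Since $V\psi=-\partial_yc<0$, this sends $(w,0,c(w,s))$ to $(w,s,a+\theta s)$. For small $r$ the charts agree there, so this point is $\Gamma_1(w,s)$.

Now flatten $Z$ and then perform the $J$ folds. For small $r$, all moving points stay in the part of the charts where $y$ was not cut off. A point $(w,0,z)$ with $z\ge a$ ends at $(w,y,z')$ in the second chart, where
$$|y|\le2r,\qquad |z'-\zeta_w(z)|\le\theta r.$$
Letting $r\to0$ shows that $h$ is attainable on $Z$. ∎

To pass a critical level, we use that tilting the height lowers any critical value that is not a maximum.

**Proposition 2.4.** *If $(S,\phi)$ is vented, every point of $S$ is free for $S$.*

*Proof.* We induct, for all vented pairs at once, on the number $k$ of critical values in $[\phi(p),T]$. Lemma 2.3 is the case $k=0$.

Let $k\ge1$, let $c$ be the least of these values, and let $x_0$ be its critical point. Choose $a\in(\min\phi,\phi(p))$ with no critical value in $[a,c)$. In polar coordinates, let $S_z\subset\mathbb S^n$ be the slice of $S$ at level $z$.

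*Step 1: two tilts.* Near $x_0$, the hypersurface is a graph over $\mathbb S^n$. In Morse coordinates it is
$$z=c+|\xi_+|^2-|\xi_-|^2.\tag{2.3}$$
Since $x_0$ is not a maximum, $\xi_+$ has at least one component, $\xi_1$.

Take $\rho<(\phi(p)-a)/2$ such that $c+\rho$ is below $T$ and all higher critical values. Let $\beta(u,z)=\beta_1(u)\beta_2(z)$ be smooth, with $\beta_1=\xi_1$ near $x_0$. Here $0\le\beta_2\le1$ equals $1$ near $c$ and is supported in $(c-\rho,c+\rho)$. For small $\varepsilon>0$, put
$$\phi_\pm=z\pm\varepsilon\beta,\qquad\gamma=\varepsilon^2/20,\qquad c_0=c-2\gamma.$$

Both pairs $(S,\phi_\pm)$ are vented. Their critical points are those of $\phi|_S$, except that $x_0$ moves to $\xi_1=\mp\varepsilon/2$ and its critical value drops to $c-5\gamma$. Since $\max(\phi_+,\phi_-)\ge z$, induction shows that every point with $z\ge c-4\gamma$ is free. We may thus assume $\phi(p)<c-4\gamma$.

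*Step 2: lowering the top of $S$.* Choose vector fields $v_z$ on $\mathbb S^n$, for $a\le z<c$, such that $\partial_z+v_z$ is tangent to $S$. On $S$ near $x_0$, use $v=-\xi_-/(2|\xi_-|^2)$, which annihilates $\xi_1$. Elsewhere on $S$ the field can be taken smooth up to level $c$. Thus $M=\sup_S|v\beta_1|$ is finite and independent of $\varepsilon$. The flow $\chi_z$ of $v_z$, normalized by $\chi_{c_0}=\mathrm{id}$, satisfies $\chi_z(S_{c_0})=S_z$.

Let $f$ be smooth, with $0\le f'\le2$, $f=0$ near $0$, and $f(t)=t$ for $|t|\ge\gamma$. For $\lambda\in[\phi(p),c_0]$ and $\kappa\in(0,1]$, define a hypersurface $S'$ by its slice at level $z=\lambda+\kappa t$:
$$S'_z=\begin{cases}S_{\lambda+\kappa f(t)},&t\le0,\\ \chi_\lambda(S_{c_0+f(t)}),&t\ge0.\end{cases}\tag{2.4}$$
It is smooth, because both formulas give $S_\lambda$ near $t=0$. It coincides with $S$ where $t\le-\gamma$.

We deform $S$ in three stages.

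1. At $(\lambda,\kappa)=(c_0,1)$, where the two formulas coincide, interpolate linearly from the identity function to $f$.
2. Decrease $\kappa$ to a small $\kappa_0$, chosen after $\varepsilon$.
3. Decrease $\lambda$ to $\phi(p)+2\kappa_0\gamma$.

*Step 3: at all times, points with $t\ge-2\gamma$ are free for $S'$.* Use the coordinates $u'=\chi_\lambda^{-1}(u)$ and $z'=c_0+t$, and define
$$\psi_\pm=z\pm\kappa\varepsilon\beta(u',z')=\lambda+\kappa\big(\phi_\pm(u',z')-c_0\big).$$
These functions equal $\phi$ outside a compact shell lying above level $a$ and below $\partial S'$. They also satisfy $\partial_z\psi_\pm>0$.

Their level sets are graphs over $\mathbb S^n$ in the original polar coordinates. The first and second derivatives of these graphs are $O(\varepsilon)$ in stages 1 and 2, where $\chi_\lambda=\mathrm{id}$. They are $O(\kappa_0)$ in stage 3. For small $\varepsilon$, and then small $\kappa_0$, all level sets therefore have positive definite second fundamental form. It follows that $e^{A\psi_\pm}$ is a height for large $A$, since its Hessian is a positive multiple of $D^2\psi_\pm+A\,d\psi_\pm^{\otimes2}$.

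Where $t\ge\gamma$, the hypersurface $S'$ is a copy of the corresponding part of $S$ in the coordinates $(u',z')$. There the critical points of $\psi_\pm|_{S'}$ are the top $k$ critical points from Step 1.

Where $t\le\gamma$ and $z\ge a$, it has a tangent vector $\partial_t+v'$, with
$$v'=\begin{cases}\kappa f'(t)\,(\chi_\lambda^{-1})_*v_{\lambda+\kappa f(t)},&t\le0,\\ f'(t)\,v_{c_0+f(t)},&t\ge0.\end{cases}$$
We have $|v'\beta_1|\le2M$ if $t\ge0$ or $\lambda=c_0$, and $|v'\beta_1|=O(\kappa_0)$ otherwise. Hence
$$(\partial_t+v')\phi_\pm\ge1-\varepsilon|\partial_z\beta|-\varepsilon|v'\beta_1|>0,$$
so there are no critical points in this region. Those below level $a$ are unchanged.

Both pairs $(S',e^{A\psi_\pm})$ are therefore vented. A point with $t\ge-2\gamma$ has $z'\ge c-4\gamma$. For one choice of sign, at most $k-1$ critical values lie at or above it, so it is free by induction.

*Step 4: conclusion.* The family $S'$ is stationary where $t<-\gamma$. By isotopy extension, each stage is generated by a compactly supported vector field supported in $\{t>-2\gamma\}$. These fields fix $p$. At the end, $p$ has $t=-2\gamma$, so it is free for the final hypersurface. Applying Lemma 2.2 to each stage shows that $p$ is free for $S$. ∎

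## 3. Application to feature maps

Fix a smooth embedding $F:K\to\mathbb R^m$ with unit normal $\nu$. We begin with the obstruction.

**Proposition 3.1.** *If $F$ hides a rim, it is not implementable.*

*Proof.* Let $U$ satisfy (1.1), and put $H=\operatorname{conv}F(\overline U)$. Choose a convex body $C\subset\operatorname{int}H$ with $F(\partial U)\subset\operatorname{int}C$. Let $D\subset U$ be a compact $n$-dimensional polyhedron whose interior contains $\overline U\setminus F^{-1}(\operatorname{int}C)$, and fix $x_*\in\partial D$. For continuous $G:K\to\mathbb R^m$, let $c(G)$ be the $n$-cycle obtained from $G|_D$ by coning its boundary to $G(x_*)$.

Every extreme point of $H$ lies in $F(\operatorname{int}D)\setminus C$. Near it, the winding number of $c(F)$ jumps by one across $F(D)$, so it is nonzero at points arbitrarily close by. We can therefore choose finitely many points $q_i$, with $C\subset\operatorname{conv}\{q_i\}$, such that $G=F$ has the following property:

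> $(*)$ $G(\partial D)\subset\operatorname{int}C$, and $c(G)$ avoids each $q_i$ and has nonzero winding number about it.

This property is open in the uniform norm.

Suppose $G=\pi\circ G'$ satisfies $(*)$, with $\pi$ as in (2.2). The cycle $c(G)$ lies in $\{\ell\le0\}$, so $\ell(q_i)<0$ for all $i$. Thus $\ell<0$ on $C$, which forces $G'=G$ on $\partial D$. The straight-line homotopy from $G'$ to $G$ moves points only within $\{\ell\ge0\}$, so it avoids the $q_i$. Hence $G'$ also satisfies $(*)$.

If $F$ were implementable, some network of the form (2.1) would satisfy $(*)$. Removing its half-space projections one at a time would leave an affine map satisfying $(*)$. This is impossible, because the cycle of an affine map lies in a hyperplane. ∎

For the converse, we approximate $F$ by an embedding into a vented hypersurface. The first task is to find the height. Call a nonempty compact convex set $P$ *admissible* if, for every open subset $U$ of $\mathbb R^n$ contained in $K$,
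$$F(\partial U)\subset\operatorname{int}P\quad\Longrightarrow\quad F(\overline U)\subset P.$$

**Lemma 3.2.** *Suppose $F$ hides no rim, and let $B\supset F(K)$ be a closed ball. For every $\varepsilon>0$ there are admissible convex bodies $P_1\subset\dots\subset P_k=B$ such that consecutive ones are at Hausdorff distance less than $\varepsilon$, and $P_1$ lies within $\varepsilon$ of a hyperplane.*

*Proof.* Let $P$ be an admissible convex body and $C\subset\operatorname{int}P$ a convex body. We first find an admissible $P^*$ with $C\subset P^*\subsetneq P$.

Write $P_U=\operatorname{conv}(C\cup F(\overline U))$. Let $\mathcal U$ consist of the open sets $U\subset\operatorname{int}K$, including the empty set, for which
$$P_U\subset P,\qquad F(\partial U)\subset\operatorname{int}P_U.$$
This family is closed under finite unions. Hence $P^*=\overline{\bigcup_{U\in\mathcal U}P_U}$ is convex, and every compact subset of $\operatorname{int}P^*$ lies in the interior of a single $P_U$.

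Suppose $F(\partial U')\subset\operatorname{int}P^*$. Then $F(\overline{U'})\subset P$, because $P$ is admissible. Also $F(\partial U')\subset\operatorname{int}P_U$ for some $U\in\mathcal U$. Thus $U\cup U'\in\mathcal U$ and $F(\overline{U'})\subset P^*$. So $P^*$ is admissible.

If $P^*=P$, then $C\subset\operatorname{int}P_U$ for some $U\in\mathcal U$. All extreme points of $P_U$ then belong to $F(\overline U)$, and $U$ satisfies (1.1). Therefore $P^*\ne P$.

Now consider the admissible sets reachable from $B$ by finite decreasing chains of admissible sets with steps less than $\varepsilon$. The intersection of a totally ordered family of them is admissible and lies within $\varepsilon$ of a member, so it is reachable too. By Zorn's lemma there is a minimal reachable set. It has empty interior, by the first part with $C$ close to $P$. Take a chain leading to it and discard the members with empty interior. ∎

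**Lemma 3.3.** *Suppose $F$ hides no rim, and let $\eta>0$. There is a height $\phi$, with $o\notin F(K)$, that has the following property. If $Q$ is a sublevel set of $\phi$ and the point of $Q$ nearest to $F(x)$ is $F(x)\pm\eta\nu(x)$, then a path in $K\setminus F^{-1}(Q)$ joins $x$ to $\partial K$.*

*Proof.* Choose $r>0$ such that $|F(x')-F(x)|<\eta$ whenever $x,x'\in K$ and $|x'-x|\le r$. For $x\in K$, either sign, and affine $\ell$ with $|\nabla\ell|=1$, consider
$$\max\Big\{|\ell(F(x)\pm\eta\nu(x))|,\ \max_{x'\in K,\ |x'-x|\le r}|\ell(F(x'))|\Big\}.\tag{3.1}$$
If the second entry vanishes, the first equals $\eta$. By compactness, (3.1) has a lower bound $\mu>0$. Apply Lemma 3.2 with $\varepsilon<\min(\eta/3,\mu/2)$ small enough that $k\ge2$.

Pick $o\in\operatorname{int}P_1\setminus F(K)$. Shrink the $P_j$ towards $o$ by strictly increasing factors just below $1$. This gives bodies $C_j\subset\operatorname{int}P_j$, each within $\varepsilon$ of $P_j$, with $C_j\subset\operatorname{int}C_{j+1}$. For rapidly increasing $a_j>0$, the convex function $\phi=\sum_ja_j\operatorname{dist}(\cdot,C_j)$ satisfies
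$$\max_{C_j}\phi<\min_{\partial C_{j+1}}\phi\qquad(j<k).\tag{3.2}$$
Mollify it slightly and add a small multiple of $|\cdot-o|^2$. The result is a height with minimizer $o$ that still satisfies (3.2).

Let $x,Q$ be as in the statement. Whenever $Q\subset\operatorname{int}P_j$, any $x'$ with $F(x')\notin P_j$ can be joined to $\partial K$ outside $F^{-1}(Q)$. Otherwise its component in $K\setminus F^{-1}(Q)$ would contradict the admissibility of $P_j$.

Let $j$ be least with $Q\subset\operatorname{int}C_j$, and put $j=k+1$ if there is none.

If $j\ge3$, then $Q\supset C_{j-2}$ by (3.2). So $P_{\min(j,k)}$ lies within $3\varepsilon<\eta$ of $Q$ and cannot contain $F(x)$. This excludes $j=k+1$, and we take $x'=x$.

If $j\le2$, then $Q\subset\operatorname{int}P_2$, and $|\ell|\le2\varepsilon<\mu$ on $P_2$ for some $\ell$ as above. By (3.1), some $x'$ with $|x'-x|\le r$ has $F(x')\notin P_2$. The segment from $x$ to $x'$ avoids $F^{-1}(Q)$, by the choice of $r$. ∎

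Next we remove the local maxima of $\phi\circ F$. We lower the hypersurface slightly, and then raise narrow ridges leading from its critical points to the boundary.

**Lemma 3.4.** *Suppose $F$ hides no rim. For every $\eta>0$ there are a smooth embedding $F_1$ with $\|F_1-F\|_\infty\le\eta$ and a height $\phi$ such that $\Delta(\phi\circ F_1)>0$ at every critical point of $\phi\circ F_1$ in $K$.*

*Proof.* Decrease $\eta$ so that $(x,y)\mapsto F(x)+y\nu(x)$ is an embedding for $|y|\le2\eta$. Take $\phi$ from Lemma 3.3, and put
$$\Phi(x,y)=\phi(F(x)+y\nu(x)),\qquad\bar u(x)=\Phi(x,0).$$
The minimizer $y^*(x)$ of $\Phi(x,\cdot)$ on $\mathbb R$ depends smoothly on $x$.

*Lowering.* For small $\kappa>0$, take a smooth odd function $\chi$ with $0\le\chi'<1$ and $\chi(s)=\eta$ for $s\ge\eta+\kappa$. Set
$$g_0=\chi(y^*),\qquad u_0(x)=\Phi(x,g_0(x)).$$
We claim that each critical point $x\in K$ of $u_0$ is joined to $\partial K$ by a path on which $\bar u>u_0(x)$. Write $q=F(x)+g_0(x)\nu(x)$.

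If $|y^*(x)|\ge\eta+\kappa$, then $|g_0(x)|=\eta$ and $\nabla g_0(x)=0$. So $\nabla\phi(q)$ is parallel to $\nu(x)$, and it points towards $F(x)$. Hence $q$ is the point of $\{\phi\le u_0(x)\}$ nearest to $F(x)$, and Lemma 3.3 applies.

Otherwise $|g_0(x)-y^*(x)|\le\kappa$, so $\partial_y\Phi=O(\kappa)$ at $(x,g_0(x))$. Since $\nabla g_0$ is bounded independently of $\kappa$, criticality gives $\nabla\phi(q)=O(\kappa)$. For small $\kappa$, the point $q$ is then so close to $o$ that $u_0(x)<\min_K\bar u$, and any path will do.

*Ridges.* Take this path to be a smooth embedded arc, extended slightly behind $x$ and ending outside $K$. Use coordinates $(s,w)$ on a thin tube about it, with $x=(0,0)$, and put
$$r(s,w)=u_0(x)+\alpha+\beta(s)-A|w|^2.$$
Here $\alpha>0$ is small, $A$ is large, and $\beta$ satisfies $\beta'>0$, $\beta(0)=0$ and $\beta\le\alpha$. We make $\beta$ very negative near the back of the tube. Then $r$ has no critical point, $r<\bar u$, and $r(x)>u_0(x)$. Moreover, $K\cap\{r\ge u_0\}$ is a compact subset of the tube.

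Finitely many sets $\{r_i>u_0\}$ cover the critical set of $u_0$ in $K$. Choose cutoffs $0\le\theta_i\le1$, equal to $1$ near $K\cap\{r_i\ge u_0\}$ and compactly supported where $\max(u_0,r_i)<\bar u$. Define $u_1$ by
$$e^{\Lambda u_1}=e^{\Lambda u_0}+\sum_i\theta_ie^{\Lambda r_i}.$$

Let $R(x)$ be the largest of $u_0(x)$ and the $r_i(x)$ with $x\in\operatorname{supp}\theta_i$. By compactness there is $\gamma>0$ such that, at each point of $K$, any of these functions within $\gamma$ of $R$ has gradient of norm at least $\gamma$, and its cutoff equals $1$ nearby. Hence, for a constant $C$ and large $\Lambda$,
$$\Delta e^{\Lambda u_1}\ge e^{\Lambda R}\big(\gamma^2\Lambda^2-C\Lambda-C\Lambda^2e^{-\gamma\Lambda}\big)>0.$$
In particular, $\Delta u_1>0$ at the critical points of $u_1$.

Outside the supports of the $\theta_i$, we have $u_1=u_0$. On them, $u_0\le u_1<\bar u$ for large $\Lambda$. There $y^*\ne0$, so $\partial_y\Phi$ does not vanish between $g_0$ and $0$. The implicit function theorem gives a smooth $g$ between $g_0$ and $0$ with $\Phi(x,g(x))=u_1(x)$. Take $F_1=F+g\nu$. ∎

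**Proposition 3.5.** *Let $F_1:K\to\mathbb R^m$ be a smooth embedding and $\phi$ a height. If the Hessian of $\phi\circ F_1$ has a positive eigenvalue at every critical point in $K$, then $F_1$ is implementable.*

*Proof.* The hypothesis persists near $K$ and under $C^2$-small perturbations of $\phi$. We may thus assume that it holds on a smooth compact domain $K'$ with $K\subset\operatorname{int}K'$, that no critical point lies on $\partial K'$, and that $o\notin F_1(K')$.

*Step 1: thickening.* Use normal coordinates $(x,y)$ along $F_1$. Let $\rho$ be a smooth function with regular value $0$ and $K'=\{\rho\ge0\}$. For small $\varepsilon$, the closed hypersurface
$$S_\varepsilon=\{y^2=\varepsilon^2\rho(x)\}$$
bounds a thin solid. Its upper sheet over $K$ defines an embedding $F_2$, which tends to $F_1$ as $\varepsilon\to0$.

Consider the critical points of $\phi|_{S_\varepsilon}$ with negative semidefinite Hessian. We claim that, for small $\varepsilon$, they lie off $F_2(K)$, and that $\nabla\phi$ points out of the solid at each of them.

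Over compact subsets of $\operatorname{int}K'$, both sheets converge smoothly to $F_1$. So these points can accumulate only over $\partial K'$. At such a point with $\nabla\phi$ pointing inward, there is $\mu>0$ with
$$d\phi+\mu\,d(y^2-\varepsilon^2\rho)=0.$$
In particular $\nabla_x\phi=\mu\varepsilon^2\nabla\rho$. Both gradients are nonzero on $\partial K'$, so $\mu$ is of order $\varepsilon^{-2}$. The Hessian of $\phi|_{S_\varepsilon}$ is the restriction to $\ker d\phi$ of
$$D^2\phi-\mu\varepsilon^2D^2\rho+2\mu\,dy^2.$$
Since $\nabla_x\phi$ is bounded away from zero, this kernel contains a bounded vector with $dy=1$. The form is positive on that vector for small $\varepsilon$, a contradiction. This proves the claim.

Fix such an $\varepsilon$. Perturb $\phi$ slightly so that $\phi|_{S_\varepsilon}$ is Morse with distinct critical values. The claim remains true.

*Step 2: removing the maxima.* Fix $T>\max_{S_\varepsilon}\phi$. From each local maximum there is a path, outside the solid, along which $\phi$ increases strictly past $T$.

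Indeed, such a path can be started by the claim. Suppose the levels reached have supremum at most $T$, and let $q$ be a limit of endpoints at that level. Exterior points near $q$ can, after an arbitrarily small displacement, be moved up by a fixed amount within the exterior:

- If $q$ is off the hypersurface or is a regular point, use a local field with $V\phi=1$ tangent to the hypersurface.
- If $q$ is a local maximum, the exterior lies above it, so use $\partial_z$.
- At any other critical point, use the coordinates (2.3). Increase $|\xi_1|$, keeping the other $\xi_i$ and $z-|\xi_+|^2+|\xi_-|^2$ fixed.

This contradicts the choice of the supremum.

Smooth the path, and make it a trajectory of a vector field with $V\phi=1$. The flow gives coordinates $(\xi,z)$ in which the path is $\xi=0$ and the hypersurface near the maximum is $z=c-|\xi|^2$. Replace a small cap by a thin tube $|\xi|=R(z)$ running past level $T$, where $R>0$ is smooth and equals $\sqrt{c-z}$ near the bottom. This removes the maximum and creates no critical point.

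Add the inside of the tube to the solid, and repeat for the remaining maxima. Cutting at level $T$ gives a vented pair $(S,\phi)$ with $F_2(K)\subset S\setminus\partial S$.

*Step 3: spreading the input along $S$.* By Proposition 2.4, all points are free for $S$. Extend $F_2$ near $0$ to a local diffeomorphism $E$ of $\mathbb R^m$, and let $\bar E$ be its affine approximation at $0$. Cutting off $\bar E\circ E^{-1}-\mathrm{id}$ gives a diffeomorphism $g$ equal to $\bar E\circ E^{-1}$ near $F_2(0)$. Its support and its $C^1$ distance from the identity can be made arbitrarily small.

For small $s>0$, the map $x\mapsto g(F_2(sx))$ is affine on $K$. Since $F_2(0)$ is free, $g^{-1}$ is attainable on $g(S)$. Hence $x\mapsto F_2(sx)$ is implementable.

Finally, extend the push-forward by $F_2$ of the radial field $x\cdot\partial_x$ on $K$ to a compactly supported vector field that is tangent to $S$ and vanishes near $\partial S$. Its flow preserves $S$, so it is attainable on $S$ by Lemma 2.2. At time $\log(1/s)$ it sends $F_2(sx)$ to $F_2(x)$. Thus $F_2$ is implementable, and letting $\varepsilon\to0$ shows that $F_1$ is too. ∎

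These results combine to give the characterization.

**Theorem 3.6.** *Let $K\subset\mathbb R^n$ be a convex body, $n\ge1$, and let $F:K\to\mathbb R^{n+1}$ be a smooth embedding. The following are equivalent.*

1. *$F$ is a uniform limit of ReLU networks of width at most $n+1$.*
2. *For every nonempty open $U\subset\operatorname{int}K$, the set $F(\partial U)$ meets the boundary in $\mathbb R^{n+1}$ of $\operatorname{conv}F(\overline U)$.*

*Proof.* Proposition 3.1 gives (1) ⇒ (2). Under (2), Lemma 3.4 and Proposition 3.5 express $F$ as a uniform limit of implementable embeddings, which gives (1). ∎

**Corollary 3.7.** *Let $F:K\to\mathbb R^{n+1}$ be a smooth embedding.*

1. *If one component of $F$ has no local maximum in $\operatorname{int}K$, then $F$ is implementable. This holds, for example, if one component equals $x_1$.*
2. *If the second fundamental form of $F$ is nowhere definite, then $F$ is implementable. This includes all minimal embeddings.*
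3. *If $n=1$, then $F$ is implementable exactly when every subarc has an endpoint on the boundary of its convex hull.*
4. *For every $n$, some smooth embedding of the closed $n$-ball is not implementable.*

*Proof.* For (1), that component attains its maximum over $\overline U$ on $\partial U$, and the image of this point is on the boundary of the convex hull.

For (2), a point of $F(\overline U)$ of largest norm is on the boundary of the convex hull. If it belonged to $F(U)$, the second fundamental form would be definite there.

For (3), if $U$ satisfies (1.1), then so does the interval $(\inf U,\sup U)$.

For (4), push a smooth dent into a round $n$-sphere. Remove a small open disc whose closure lies in the interior of the convex hull. What remains is an embedded ball satisfying (1.1) with $U=\operatorname{int}K$. ∎

**Remark 3.8.** The proof gives no useful bound on the depth. Both directions use that $F$ is an embedding, and we do not characterize the non-injective limits of networks of width $n+1$.
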